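# Diameter-Free Universal Mirror-Prox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal variants of mirror-prox (MP) solve monotone variational inequalities without knowing how regular the operator is. They still need a length scale, either the Bregman diameter of the domain or the distance to a solution, and existing ways of learning this scale multiply the error by a logarithmic or doubly logarithmic factor. We remove this factor in two settings. With an exact oracle, on any closed convex domain and in any norm, we match tuned MP without knowing the distance to a solution. Only the regularity of the operator within a comparable distance matters. On compact domains, we match tuned MP without knowing the Bregman diameter, for Bregman smooth and Bregman bounded operators and under heavy-tailed noise. In both settings, underestimating the scale costs only an additive logarithmic number of iterations.

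## 1 Introduction

Convex minimization, convex-concave saddle point problems and monotone games are all instances of the variational inequality (VI) problem. Given a convex set $\mathcal X$ and a monotone operator $F$, we look for a weak solution, that is, a point $x^*\in\mathcal X$ with
$$\langle F(x),x-x^*\rangle\ge0\qquad\text{for all }x\in\mathcal X.\tag{1.1}$$

The standard method is MP (Nemirovski, 2004; Juditsky et al., 2011). On a domain of size $D$, its error after $T$ iterations is $O(LD^2/T)$ for $L$-Lipschitz operators and $O(GD/\sqrt T)$ for operators bounded by $G$. Both rates are optimal in high-dimensional Euclidean space (Nemirovski and Yudin, 1983; Ouyang and Xu, 2021).

Bach and Levy (2019) gave a step-size that adapts to both cases. Babanezhad and Lacoste-Julien (2020) extended it to operators that are smooth or bounded relative to a Bregman divergence. They obtain $O(1/T)$ in the smooth deterministic settings and $O(\sqrt{\log T/T})$ in the others. Their method takes the Bregman diameter as input, and they leave adaptation to it as an open problem.

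We solve this problem and its deterministic counterpart on unbounded domains.

- **Unknown distance.** Let $r$ be the distance from the starting point to a solution. With an exact oracle, one algorithm attains $O(Lr^2/T)$, $O(Gr/\sqrt T)$ and all the intermediate Hölder rates (Theorem 3.1). It is not given $r$, the regularity of $F$, the horizon or a target accuracy. To our knowledge this is new even for minimizing a Lipschitz convex function on $\mathbb R^n$.
- **Unknown Bregman diameter.** On compact domains, a restarted MP attains $O(LD^2/T)$ for Bregman smooth operators and $O(MD/\sqrt T)$ for Bregman bounded ones, without knowing $D$ (Theorem 4.1). The operator and the divergence may both blow up at the boundary.
- **Noise.** If the noise has a moment of unknown order $\alpha\in(1,2]$ and unknown size $\sigma$, the restarted method pays only the optimal extra term $O(\sigma D/T^{1-1/\alpha})$ (Theorem 5.1).

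**Related Work.** Ene and Nguyen (2022) removed the factor $\sqrt{\log T}$ for Lipschitz and bounded operators, and allowed unbounded domains. Their bounds have the optimal dependence on the radius when a parameter is set proportional to it. Antonakopoulos et al. (2021) treat singular operators with an exact oracle and no diameter input. Their nonsmooth rate is $O(\log T/\sqrt T)$, with suboptimal dependence on the problem constants. Line-search methods (Nesterov, 2015; Stonyakin et al., 2022) take a target accuracy instead of a distance, but the best target for a given budget depends on the distance.

The closest result for VIs is due to Chakraborty et al. (2026). Their distance-adaptive extragradient method is universal on compact Euclidean domains under finite variance. From an initial guess $\hat D\le D$, it loses the factor $(D/\hat D)^{1/T}\log(eD/\hat D)$. Theorem 5.1 removes this factor and covers Bregman geometry and infinite variance. In exchange, it uses one linear minimization per round and a second initial guess.

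For nonsmooth convex minimization, the non-asymptotic bounds of Ivgi et al. (2023) and Defazio and Mishchenko (2023) also lose logarithmic factors. Suppose the distance is known up to a factor $\kappa$. Carmon and Hinder (2024, Section 1.2) record $O(\sqrt{\log\log(\kappa T)})$, from Carmon and Hinder (2022), as the best known loss with exact subgradients. Theorem 3.1 makes the loss constant once $T\gtrsim\log\kappa$. With stochastic subgradients, Carmon and Hinder (2024) prove that a loss of $\Omega(\sqrt{\min\{\log\kappa,T\}})$ in expectation is unavoidable. Hence Theorem 3.1 cannot extend unchanged to noisy oracles. Other recent parameter-free results concern minimization under growth conditions (Jiang et al., 2026), or smooth minimization up to logarithmic factors (Martínez-Rubio and Orabona, 2026).

## 2 Background

### 2.1 Preliminaries

Let $E$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $\mathcal X\subseteq E$ be closed and convex, with normal cone $N_{\mathcal X}(x)=\{n:\langle n,u-x\rangle\le0\ \forall u\in\mathcal X\}$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^2$. The letter $C$ denotes an absolute constant. No constants have been optimized.

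**Bregman Divergence.** In Sections 4 and 5, $\mathcal X$ is compact and $R:\mathcal X\to\mathbb R$ is continuous and strictly convex. Let $\mathcal X^\circ$ be the set where $R$ is subdifferentiable. We assume that $R$ has a continuous selection of subgradients $\nabla R$ on $\mathcal X^\circ$. Entropy on the simplex is an example. Define
$$\mathcal D_R(u,y)=R(u)-R(y)-\langle\nabla R(y),u-y\rangle,\qquad \mathrm{prox}_y(g)=\arg\min_{u\in\mathcal X}\{\langle g,u\rangle+\mathcal D_R(u,y)\}.$$
Let $y_0=\arg\min R$. The Bregman diameter $D$ is given by
$$D^2=\max_{u\in\mathcal X}\mathcal D_R(u,y_0)\le\max R-\min R.$$
In those two sections, $F$ need only be defined on $\mathcal X^\circ$.

### 2.2 MP and Gap Function

One round of MP with step-size $\eta$ computes $x=\mathrm{prox}_y(\eta F(y))$ and then replaces $y$ by $\mathrm{prox}_y(\eta F(x))$.

We measure accuracy by any function $\Delta(x,u)$ that is convex and lower semicontinuous in $x$ and satisfies
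$$\Delta(x,u)\le\langle F(x),x-u\rangle.\tag{2.1}$$
Examples are $\langle F(u),x-u\rangle$ for a monotone operator, $f(x)-f(u)$ when $F$ is a subgradient of $f$, and $f(x^1,u^2)-f(u^1,x^2)$ for a saddle point problem. We put $\mathrm{Gap}(x)=\sup_u\Delta(x,u)$, where $u$ ranges over the domain of $F$.

## 3 Universal Rates Without a Distance Bound

In this section the oracle is exact, $\mathcal X$ may be unbounded, and the starting point is the origin. We assume the following.

- **(A1)** There is a point $x^*$ satisfying (1.1).
- **(A2)** We have a continuous function $R_0$ on the unit ball of $E$ that is $1$-strongly convex with respect to $\|\cdot\|$, with $\min R_0=0$ and $\max R_0\le\Theta^2$.

The number $\Theta$ does not depend on $F$ or $\mathcal X$. One can take $\Theta^2=1/2$ for a Euclidean norm and $\Theta^2=O(\log n)$ for $\ell_1^n$. Strong convexity along a diameter of the ball shows that $\Theta^2\ge1/2$ always holds.

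We replace the extrapolation step of MP by a step confined to a ball of radius $\rho$.

> **Probe$(y,\rho)$.** Let $z$ be a point of $\mathcal X$ nearest to $y$.
>
> 1. If $\|y-z\|\ge\rho$, put $x=z$ and $a=e=0$. Choose $v\in N_{\mathcal X}(x)$ with $\|v\|_*=1$ and $\langle v,y-x\rangle=\|y-x\|$.
> 2. Otherwise, let $x$ minimize $\langle F(z),\cdot\rangle$ over $\{u\in\mathcal X:\|u-y\|\le\rho\}$. Choose a multiplier $n\in N_{\mathcal X}(x)$ such that $q=F(z)+n$ satisfies $\langle q,y-x\rangle=\rho\|q\|_*$. Put
> $$e=\|F(x)-F(z)\|_*,\qquad a=\frac1{\|q\|_*+e},\qquad v=a\,(F(x)+n).$$
>
> Return $x$, $v$, $a$ and $h=\langle v,y-x\rangle/\rho$.

Lemma A.1 shows that these choices exist. If $\|q\|_*+e=0$, then $-F(x)\in N_{\mathcal X}(x)$, so $\mathrm{Gap}(x)\le0$. In that case we stop and output $x$. A probe evaluates $F$ at most twice. When $\mathcal X=E$, it is a normalized extrapolation step from $y$.

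> **Algorithm 1.** Input: $\rho_1>0$. Start with $\rho=\rho_1$, with $p=\theta=0$ in $\mathbb R^2$, with $\pi=\phi=0$ in $E^*$, and with $V=k=0$. At each iteration $t=1,2,\dots$:
>
> 1. Compute two directions,
> $$P=\arg\min_{\|u\|\le1}\Big\{\langle\pi,u\rangle+\tfrac{\sqrt{V+\rho^2}}{4\Theta}R_0(u)\Big\},\qquad Q=\arg\min_{\|u\|\le1}\Big\{\langle\phi,u\rangle+\tfrac{\sqrt{k+1}}{4\Theta}R_0(u)\Big\}.$$
> 2. Put $y=(p_1+\rho\theta_1)P+(p_2+\rho\theta_2)Q$ and call Probe$(y,\rho)$.
> 3. Put $\gamma=(\langle v,P\rangle,\langle v,Q\rangle)$ and $b=\gamma\cdot\theta$.
> 4. If $h-b\ge\frac12$, make an **up step** with $w=\frac1{8(h-b)}$:
> $$p\leftarrow p-\rho w\gamma,\quad\pi\leftarrow\pi+\rho wv,\quad V\leftarrow V+\rho^2,\quad\rho\leftarrow2\rho.$$
> 5. Otherwise, make a **down step** with $w=\frac1{4\max\{1,b\}}$:
> $$\theta\leftarrow\theta-w\gamma,\quad\phi\leftarrow\phi+wv,\quad k\leftarrow k+1,\quad\rho\leftarrow\rho/2.$$
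>
> After $T$ iterations, output $\bar x_T=\sum_{\rm down}w_ta_tx_t\big/\sum_{\rm down}w_ta_t$.

Each probe serves one of two purposes. An up step gives evidence that the solution is far away, and this evidence adds up: $\sum_{\rm up}\rho_t^2\le C\Theta^2\|x^*\|^2$. A down step improves the output, at a cost proportional to its radius. Since the radius doubles and halves, the up steps pay for the down steps. The average radius is therefore $O(\Theta\|x^*\|/\sqrt T)$, apart from a term in $\rho_1$. Progress is kept when the scale changes, and this is why no logarithm multiplies the rate.

Several ingredients are borrowed. Certifying distance from observed gradients appears in Carmon and Hinder (2022) and Defazio and Mishchenko (2023). Separating magnitude from direction is due to Cutkosky and Orabona (2018), and adding the predictions of two learners to Cutkosky (2019). The vector $v$ defines a cut of the kind used by Solodov and Svaiter (1999). Normalization as a route to universality appears in Levy (2017) and Orabona (2023), and the doubling and halving rule is familiar from backtracking. The new element is the split of the probes between two learners, together with the control of their interaction in Lemma A.4.

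The guarantee uses the local modulus of continuity
$$\omega(s;B)=\sup\{\|F(x)-F(z)\|_*:\ x,z\in\mathcal X,\ \|x-z\|\le s,\ \|x\|\le B,\ \|z\|\le B\}.$$

**Theorem 3.1.** *Assume (A1–2). Let $r>0$ satisfy $r\ge\|x^*\|$, and let*
$$T\ge\max\{2\log_2(20\Theta r/\rho_1),\ (\rho_1/r)^2\}.$$
*Then $\bar x_T$ is well defined, uses at most $2T$ evaluations of $F$, and satisfies, for every $u\in\mathcal X$,*
$$\Delta(\bar x_T,u)\le\frac{512\,\Theta\,(10r+\|u\|)}{\sqrt T}\ \omega\Big(\frac{3000\,\Theta r}{\sqrt T};\,4000\,\Theta r\Big).$$

The proof is in Appendix A. The input $\rho_1$ does not appear in the bound. If $\rho_1\le r$, only the logarithmic condition on $T$ remains.

**Smooth and Bounded Settings.** Suppose that $\|F(x)-F(z)\|_*\le L_\nu\|x-z\|^\nu$, for some $\nu\in[0,1]$, at points of $\mathcal X$ with norm at most $4000\Theta r$. Then
$$\sup_{u\in\mathcal X,\ \|u\|\le2r}\Delta(\bar x_T,u)\le C L_\nu\Big(\frac{\Theta r}{\sqrt T}\Big)^{1+\nu}.$$
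This is the rate of MP tuned with knowledge of $\nu$, $L_\nu$ and $r$. Taking $\nu=0$, a convex function whose subgradients have norm at most $G$ on that set satisfies
$$f(\bar x_T)-f(x^*)\le C\,G\,\Theta r/\sqrt T.$$

**The threshold on $T$.** Some dependence on $r/\rho_1$ is necessary for deterministic methods. Take $f(x)=|x-s|$ on $\mathbb R$ with $s\in\{3,9,\dots,3^n\}$, and let the oracle return $\pm1$. A method with $2T$ queries has at most $4^T$ possible outputs, while the $n$ intervals $\{f<s/2\}$ are disjoint. Reaching error below $s/2$ for every $s$ therefore requires $T\ge\log_4 n$. This lower bound is doubly logarithmic in the range of distances, whereas our threshold is logarithmic.

## 4 Bregman Smoothness and Bregman Boundedness

An operator that is singular at the boundary may have no finite modulus of continuity. We now take $\mathcal X$ compact and measure regularity through $\mathcal D_R$. We assume one of two conditions, for all $x,y\in\mathcal X^\circ$ and $z\in\mathcal X$.

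- **(B1)** $\langle F(x)-F(y),x-z\rangle\le LS+M\sqrt S$, where $S=\mathcal D_R(x,y)+\mathcal D_R(z,x)$.
- **(C1)** $|\langle F(x),x-z\rangle|\le\frac M2\sqrt{\mathcal D_R(z,x)}$. In this case we put $L=0$.

For $M=0$, (B1) is the relative Lipschitzness of Cohen et al. (2021). It follows from Bregman smoothness (Antonakopoulos et al., 2019), which asks for local norms with
$$\|F(x)-F(y)\|_{x,*}\le L\sqrt{2\mathcal D_R(x,y)},\qquad\|x-z\|_x\le\sqrt{2\mathcal D_R(z,x)}.$$
If $R$ is $1$-strongly convex, (B1) also covers $L$-Lipschitz operators, and operators bounded by $G$ with $M=2\sqrt2G$. Condition (C1) follows from Bregman boundedness with constant $M/2$ (Lu, 2019; Babanezhad and Lacoste-Julien, 2020).

The algorithm runs MP with a constant step-size until the observed regret exceeds a budget. It then checks whether the step-size was too large or too small, and restarts. We state it for a possibly noisy oracle $\tilde F$. With an exact oracle, $g_t=g_t'$ and step 4(b) is never executed.

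> **Algorithm 2.** Input: $H_1,d_1>0$. Start with $(H,d)=(H_1,d_1)$. Each epoch begins with $\eta=d/H$, $y=y_0$ and $I=\emptyset$. In round $t$:
>
> 1. Draw $m_t=\tilde F(y)$, put $x_t=\mathrm{prox}_y(\eta m_t)$, and draw $g_t'=\tilde F(x_t)$. Write
> $$\delta(g)=\max_{z\in\mathcal X}\{\langle g,x_t-z\rangle-\mathcal D_R(z,y)/\eta\}.$$
> 2. Test whether
> $$\max_{u\in\mathcal X}\Big\{\sum_{s\in I}\langle g_s,x_s-u\rangle+\langle g_t',x_t-u\rangle\Big\}\le2Hd.$$
> 3. If so, **accept** the round. Draw a fresh $g_t=\tilde F(x_t)$ and put $\delta_t=\delta(g_t)$. Add $t$ to $I$ and set $y\leftarrow\mathrm{prox}_y(\eta g_t)$.
> 4. If not, **reject** the round, put $\delta_t=\delta(g_t')$, and end the epoch as follows.
>    - (a) If $\delta_t+\sum_{s\in I}\delta_s>Hd$, double $H$. Otherwise, double $d$.
>    - (b) If $I$ has a last element $\ell$ and $g_\ell\ne g_\ell'$, let $\hat u$ maximize $\sum_{s\in I}\langle g_s,x_s-u\rangle$ over $\mathcal X$. Set $H\leftarrow\max\{H,\|g_\ell-g_\ell'\|_*\}$ and $d\leftarrow\max\{d,\|x_\ell-\hat u\|\}$.
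>
> Output $\bar x_T$, the average of $x_t$ over the first $T$ accepted rounds, across all epochs.

The test is one linear minimization over $\mathcal X$. Restarting on a regret budget is a form of the doubling trick from online learning. Discarding the rounds that violate a guess is also used by Martínez-Rubio and Orabona (2026).

Put $\bar D=\max\{d_1,3D\}$. The guesses $H_1$ and $d_1$ are meant to be very small, so that $\bar D=3D$.

**Theorem 4.1.** *Assume (B1) or (C1), and let the oracle be exact. Put $K_T=H_1+L\bar D+M\sqrt T$ and suppose that*
$$T\ge6+\log_2\frac{K_T\bar D}{H_1d_1}.\tag{4.1}$$
*Then Algorithm 2 computes $\bar x_T$ with at most $4T$ evaluations of $F$, and*
$$\mathrm{Gap}(\bar x_T)\le56\Big(\frac{H_1\bar D+L\bar D^2}T+\frac{M\bar D}{\sqrt T}\Big).$$

The proof is in Appendix B. Since $K_T\le TK_1$, condition (4.1) holds for all $T\ge C\big(1+\log\frac{K_1\bar D}{H_1d_1}\big)$.

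## 5 Stochastic Monotone Operator

Let $\mathcal H$ denote the history before an oracle call at $x$. We assume the following for some $\alpha\in(1,2]$.

- **(D1)** $\mathbb E[\tilde F(x)\mid\mathcal H]=F(x)$.
- **(D2)** $\mathbb E[\|\tilde F(x)-F(x)\|_*^\alpha\mid\mathcal H]\le\sigma^\alpha$.
- **(D3)** $R$ is $1$-strongly convex with respect to $\|\cdot\|$.

**Theorem 5.1.** *Assume (D1–3) and either (B1) or (C1). Put $K_T=H_1+L\bar D+M\sqrt T+\sigma T^{1/\alpha}$ and suppose that (4.1) holds. Then Algorithm 2 computes $\bar x_T$ with at most $5T$ oracle calls in expectation, and*
$$\mathbb E\,\mathrm{Gap}(\bar x_T)\le170\Big(\frac{H_1\bar D+L\bar D^2}T+\frac{M\bar D}{\sqrt T}+\frac{\sigma\bar D}{T^{1-1/\alpha}}\Big).$$

The proof is in Appendix B. For $\alpha=2$, it removes both the factor $\sqrt{\log T}$ and the input $D$ from the stochastic rates of Babanezhad and Lacoste-Julien (2020). Their setting with Bregman bounded samples is included, because the uniform bound on $\mathcal D_R$ used in their proof makes those samples bounded.

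**Intermediate Regularity.** The algorithm does not use $L$ or $M$, so the theorem holds for every valid pair. Suppose the right side of (B1) is replaced by $L_\nu S^{(1+\nu)/2}$ with $\nu\in[0,1]$. For every $s>0$ we have $S^{(1+\nu)/2}\le s^{\nu-1}S+s^\nu\sqrt S$. Choosing $s=\bar D/\sqrt T$ gives, again beyond a logarithmic threshold,
$$\mathbb E\,\mathrm{Gap}(\bar x_T)\le C\Big(\frac{H_1\bar D}T+\frac{L_\nu\bar D^{1+\nu}}{T^{(1+\nu)/2}}+\frac{\sigma\bar D}{T^{1-1/\alpha}}\Big).$$

## 6 Conclusion

After logarithmically many iterations, not knowing the Bregman diameter costs only a constant factor, even with singular operators and heavy-tailed noise. The same holds for the distance to a solution when the oracle is exact, although it is known to fail with noise. We have not determined the smallest possible threshold on $T$. We also leave open whether Theorem 3.1 has an analogue under (B1) with $\mathcal D_R(x^*,y_0)$ in place of $\Theta^2r^2$.

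## Appendix A. Convergence Without a Distance Bound

If a probe stops with an exact solution, there is nothing to prove. We assume this does not happen.

**Lemma A.1.** *The probe is well defined. Its output satisfies*
$$\|v\|_*\le1,\qquad0\le ae\le1,\qquad h\ge1-2ae\ge-1,$$
*and $\langle v,x-u\rangle\ge a\langle F(x),x-u\rangle$ for all $u\in\mathcal X$. In particular, $\langle v,x-x^*\rangle\ge0$.*

*Proof.* In case 1, the existence of $v$ is the optimality condition for minimizing $\|\cdot-y\|$ over $\mathcal X$. Here $h\ge1$ and $a=e=0$.

In case 2, the point $z\in\mathcal X$ lies in the interior of the ball. The normal cone of the intersection is therefore the sum of the two normal cones. So there is $n\in N_{\mathcal X}(x)$ such that $-q=-(F(z)+n)$ is normal to the ball at $x$, which means $\langle q,y-x\rangle=\rho\|q\|_*$. Since $v=a(q+F(x)-F(z))$ and $\|y-x\|\le\rho$, we get $\|v\|_*\le1$ and
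$$h\ge a(\|q\|_*-e)=1-2ae.$$

In both cases $v-aF(x)\in N_{\mathcal X}(x)$, which gives the inequality for $u$. The last claim follows from (1.1). ∎

Below, $p$, $\theta$ and $\rho$ inside a step or a summand denote the values before that step's update. Every step has $0<w\le1/4$ and $|\gamma|^2\le2$. From $\langle v,y\rangle=\gamma\cdot p+\rho b$ and the definition of $h$,
$$\gamma\cdot p=\langle v,x\rangle+\rho(h-b).\tag{A.1}$$

Apply Lemma C.2 to the up steps, with vectors $\rho wv$ and bounds $\rho/4$. Apply it also to the down steps, with vectors $wv$ and bounds $1/4$. Since $p_1=-\sum_{\rm up}\langle\rho wv,P\rangle$ and $\theta_2=-\sum_{\rm down}\langle wv,Q\rangle$, we have at all times
$$\|\pi\|_*\le|p|+\tfrac12\Theta\sqrt V,\qquad\|\phi\|_*\le|\theta|+\tfrac12\Theta\sqrt k.\tag{A.2}$$

**Lemma A.2 (up steps).** *At all times, $\sqrt V\le10\Theta r$ and $|p|\le4\Theta r$.*

*Proof.* By (A.1), the identity $w(h-b)=1/8$ and Lemma A.1, an up step changes $|p|^2/2$ by
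$$-\rho w\,\gamma\cdot p+\tfrac12\rho^2w^2|\gamma|^2\le-\rho w\langle v,x\rangle-\frac{\rho^2}8+\frac{\rho^2}{16}\le-\langle\rho wv,x^*\rangle-\frac{\rho^2}{16}.$$
Down steps leave $p$, $\pi$ and $V$ unchanged. Summing and using (A.2),
$$\frac{|p|^2}2+\frac V{16}\le r\|\pi\|_*\le r|p|+\frac{\Theta r\sqrt V}2.$$
Completing the squares and using $\Theta^2\ge1/2$,
$$\frac12(|p|-r)^2+\Big(\frac{\sqrt V}4-\Theta r\Big)^2\le\frac{r^2}2+\Theta^2r^2\le2\Theta^2r^2.$$
Hence $\sqrt V\le4(1+\sqrt2)\Theta r\le10\Theta r$ and $|p|\le r+2\Theta r\le4\Theta r$. ∎

**Lemma A.3 (down steps).** *At all times, $|\theta|^2\le k$ and $\sum_{\rm down}4wae\ge k/8$.*

*Proof.* A down step changes $|\theta|^2$ by $-2wb+w^2|\gamma|^2\le-2wb+1/8$. If $b\ge1$, this is at most $-3/8$. If $b<1$, then $w=1/4$ and $b>h-\frac12\ge\frac12-2ae$, so the change is at most $ae-1/8$. In both cases it is at most $4wae-1/8$. Thus
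$$0\le|\theta|^2\le\sum_{\rm down}\Big(4wae-\frac18\Big).$$
Both claims follow, since $4wae\le1$. ∎

**Lemma A.4 (regret).** *At all times and for every $u\in\mathcal X$,*
$$\sum_{\rm down}wa\langle F(x),x-u\rangle\le|\theta||p|+\frac38\sum_{\rm up}\rho+\frac12\sum_{\rm down}\rho+\|\phi\|_*\|u\|.$$

*Proof.* By Lemma A.1 and (A.1), the left side is at most
$$\sum_{\rm down}w\langle v,x-u\rangle=\sum_{\rm down}w\,\gamma\cdot p+\sum_{\rm down}\rho w(b-h)-\langle\phi,u\rangle.$$
On a down step, $wb\le1/4$ and $-wh\le1/4$. This bounds the second sum.

For the first sum, follow the quantity $\theta\cdot p$, which starts at zero. A down step changes it by $-w\,\gamma\cdot p$. An up step changes it by
$$-\rho wb=\rho w(h-b)-\rho wh\le\frac\rho8+\frac\rho4.$$
Therefore $\sum_{\rm down}w\,\gamma\cdot p\le-\theta\cdot p+\frac38\sum_{\rm up}\rho$. ∎

**Proof of Theorem 3.1.** Consider the state after $T$ iterations.

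*Number of down steps.* We have $\rho_{T+1}=2^{T-2k}\rho_1$. Every up step has $\rho\le\sqrt V\le10\Theta r$, so $\rho_{T+1}\le\max\{\rho_1,20\Theta r\}$. The assumption on $T$ gives $T-2k\le T/2$, that is, $k\ge T/4$.

*Sum of the radii.* By Cauchy–Schwarz,
$$\sum_{\rm up}\rho\le\sqrt{TV}\le10\Theta r\sqrt T.$$
The updates of $\rho$ telescope to $\rho_{T+1}-\rho_1=\sum_{\rm up}\rho-\frac12\sum_{\rm down}\rho$. Since $\rho_1\le r\sqrt T$ and $2\le3\Theta$,
$$\sum_{\rm down}\rho\le2\rho_1+2\sum_{\rm up}\rho\le23\,\Theta r\sqrt T.\tag{A.3}$$

*Regret.* Lemma A.3 and (A.2) give $|\theta|\le\sqrt T$ and $\|\phi\|_*\le2\Theta\sqrt T$. Insert these bounds and $|p|\le4\Theta r$ into Lemma A.4. Since $4+\frac{30}8+\frac{23}2\le20$,
$$\sum_{\rm down}wa\langle F(x),x-u\rangle\le2\Theta(10r+\|u\|)\sqrt T.\tag{A.4}$$

*Total weight.* Call a down step *short* if $\rho\le\bar\rho:=1500\,\Theta r/\sqrt T$. By (A.3), at most $23T/1500\le T/64$ down steps are not short. Each of them has $4wae\le1$, so Lemma A.3 gives
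$$\sum_{\rm short}4wae\ge\frac k8-\frac T{64}\ge\frac T{64}.\tag{A.5}$$
In particular, $W:=\sum_{\rm down}wa$ is positive and $\bar x_T$ is well defined.

On a short step,
$$\|y\|\le\sqrt2\,(|p|+\bar\rho\,|\theta|)\le1504\sqrt2\,\Theta r.$$
If $e>0$, the points $x$ and $z$ of the probe lie within $\bar\rho$ of $y$. They then have norm at most $4000\Theta r$, and $\|x-z\|\le2\bar\rho$. So every short step has $e\le\bar\omega:=\omega(2\bar\rho;4000\Theta r)$, and (A.5) gives $1/W\le256\,\bar\omega/T$.

By convexity and (2.1), $\Delta(\bar x_T,u)$ is at most the left side of (A.4) divided by $W$. This proves the theorem. ∎

## Appendix B. Convergence in the Bregman and Stochastic Settings

We prove Theorems 4.1 and 5.1 together. Let $\epsilon_t$ be the sum of the dual norms of the oracle errors in round $t$. Assumption (D3) gives
$$\|x-z\|\le\sqrt{2\mathcal D_R(z,x)},\qquad\operatorname{diam}\mathcal X\le2\sqrt2D\le3D.$$
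We use these two facts only when there is noise.

**Lemma B.1.** *Consider round $t$, started from $y$. Let $g=g_t$ if the round is accepted and $g=g_t'$ otherwise, and let $z=\mathrm{prox}_y(\eta g)$. Then, for all $u\in\mathcal X$,*
$$\langle g,x_t-u\rangle\le\frac{\mathcal D_R(u,y)-\mathcal D_R(u,z)}\eta+\delta_t.\tag{B.1}$$
*If $4L\eta\le1$, then $\delta_t\le\eta(2M^2+4\epsilon_t^2)$.*

*Proof.* Drop the index $t$. The maximum defining $\delta$ is attained at $z$, so $\delta=\langle g,x-z\rangle-\mathcal D_R(z,y)/\eta$. Lemma C.1 for $z$ gives (B.1). Lemma C.1 for $x$ gives
$$\frac{\mathcal D_R(z,y)}\eta\ge\langle m,x-z\rangle+\frac{\mathcal D_R(z,x)+\mathcal D_R(x,y)}\eta.\tag{B.2}$$

Under (B1), let $S$ be as in that assumption. Then (B.2) gives $\delta\le\langle g-m,x-z\rangle-S/\eta$.

Under (C1), let $S=\mathcal D_R(z,x)+\mathcal D_R(x,y)+\mathcal D_R(z,y)$. Applying (B.2) to half of $\mathcal D_R(z,y)$ gives $\delta\le\langle g-m/2,x-z\rangle-S/(2\eta)$. Write $x-z=(y-z)-(y-x)$ in the term containing $F(y)$. Then
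$$\Big\langle F(x)-\tfrac12F(y),x-z\Big\rangle\le\frac M2\Big(\sqrt{\mathcal D_R(z,x)}+\tfrac12\sqrt{\mathcal D_R(z,y)}+\tfrac12\sqrt{\mathcal D_R(x,y)}\Big)\le M\sqrt S.$$

In both cases, the oracle errors contribute at most $\epsilon\|x-z\|\le\epsilon\sqrt{2S}$. If $4L\eta\le1$, we obtain
$$\delta\le(M+\sqrt2\epsilon)\sqrt S-\frac S{4\eta}\le\eta(M+\sqrt2\epsilon)^2\le\eta(2M^2+4\epsilon^2).\qquad∎$$

Let $\tau$ be the round of the $T$-th acceptance, with $\tau=\infty$ if there is none. For $n\ge1$, define
$$\tau_n=\min\{\tau,n\},\qquad\mathcal E_n=\Big(\sum_{t\le\tau_n}\epsilon_t^2\Big)^{1/2},\qquad\bar H_n=H_1+8L\bar D+3M\sqrt T+4\mathcal E_n.$$
Let $\mathcal E$ and $\bar H$ be the increasing limits of $\mathcal E_n$ and $\bar H_n$.

**Lemma B.2.** *Up to the end of round $\tau_n$, we have $d\le\bar D$ and $H\le\bar H_n$.*

*Proof.* Suppose that step 4(a) doubles $d$. Sum (B.1) over the epoch, including the rejected round. Since the test failed and the sum of the $\delta_s$ is at most $Hd$,
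$$2Hd<D^2/\eta+Hd=HD^2/d+Hd.$$
So $d<D$ before the doubling. Step 4(b) can raise $d$ only to a value of at most $3D$. This proves the first claim.

Suppose that step 4(a) doubles $H$. The epoch has at most $T$ rounds. Either $H<4Ld$, or Lemma B.1 applies and gives
$$Hd<\frac dH\,(2TM^2+4\mathcal E_n^2).$$
The doubled value is therefore at most $\max\{8L\bar D,\ 3M\sqrt T+4\mathcal E_n\}$. Step 4(b) can raise $H$ only to a value of at most $\epsilon_\ell\le\mathcal E_n$. ∎

**Lemma B.3.** *Under (4.1), $\mathbb E\tau\le2T$ and $\mathbb E\bar H\le24K_T$.*

*Proof.* Put $\beta=\max\{1,\mathbb E\tau_n/T\}$. By Minkowski's inequality, the conditional $\alpha$-th moment of $\epsilon_t$ given the earlier rounds is at most $(3\sigma)^\alpha$. The event $\{t\le\tau_n\}$ is determined by those rounds. As in Liu (2025), we bound the $\ell_2$ norm by the $\ell_\alpha$ norm and use Jensen's inequality:
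$$\mathbb E\,\mathcal E_n\le\Big(\mathbb E\sum_{t\le\tau_n}\epsilon_t^\alpha\Big)^{1/\alpha}\le3\sigma(\beta T)^{1/\alpha}.$$
Hence $\mathbb E\bar H_n\le12\beta K_T$.

Each rejection at least doubles $Hd$. By Lemma B.2,
$$\tau_n\le T+\log_2\frac{\bar H_n\bar D}{H_1d_1}.$$
Jensen's inequality, the bound $\log_2(12\beta)\le4+\beta$ and (4.1) now give
$$\beta T\le T+4+\beta+(T-6).$$
Since $T\ge6$, it follows that $\beta\le2$. Let $n\to\infty$ and apply monotone convergence. ∎

**Lemma B.4.** *Let $\mathcal A$ be the set of the first $T$ accepted rounds. If $\tau<\infty$, then*
$$\max_{u\in\mathcal X}\sum_{t\in\mathcal A}\langle g_t,x_t-u\rangle\le7\bar H\bar D.$$

*Proof.* Stop the algorithm after round $\tau$. Let $B_j$ be the value of $Hd$ during epoch $j$, for $j=1,\dots,J$. Then $B_{j+1}\ge2B_j$ and $B_J\le\bar H\bar D$.

Consider an epoch $j$ whose set $I$ of accepted rounds is nonempty. Let $\ell$ be the last element of $I$, and let $\hat u$ maximize $\sum_{s\in I}\langle g_s,x_s-u\rangle$. Round $\ell$ passed the test, so
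$$\sum_{s\in I}\langle g_s,x_s-\hat u\rangle\le2B_j+\|g_\ell-g_\ell'\|_*\|x_\ell-\hat u\|.$$
For $j<J$, take the maximizer used in step 4(b), if that step was executed. The last term is then at most $B_{j+1}$, so the right side is at most $2B_{j+1}$. For $j=J$, the right side is at most $2B_J+3D\mathcal E\le3\bar H\bar D$. The total over all epochs is at most $4B_J+3\bar H\bar D\le7\bar H\bar D$. ∎

**Proof of Theorem 4.1.** Here $\sigma=0$ and $\mathcal E=0$, so $\bar H\le8K_T$. Lemma B.3 gives $\tau\le2T$, and each round uses two evaluations. By convexity, (2.1) and Lemma B.4, we have $T\,\mathrm{Gap}(\bar x_T)\le56K_T\bar D$. ∎

**Proof of Theorem 5.1.** The number of oracle calls is $3T+2(\tau-T)$. By Lemma B.3, its expectation is at most $5T$.

For $t\in\mathcal A$, put $\xi_t=g_t-F(x_t)$. By convexity, (2.1) and Lemma B.4,
$$T\,\mathrm{Gap}(\bar x_T)\le7\bar H\bar D+\max_{u\in\mathcal X}\sum_{t\in\mathcal A}\langle\xi_t,u-x_t\rangle.$$
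A round is accepted before $g_t$ is drawn, and each of the first $T$ acceptances occurs at an almost surely finite stopping time. Listed in order, the errors $\xi_t$ with $t\in\mathcal A$ are therefore martingale differences with $\alpha$-th moments at most $\sigma^\alpha$. The corresponding points $x_t$ are predictable. Lemmas B.3 and C.3 give
$$T\,\mathbb E\,\mathrm{Gap}(\bar x_T)\le168K_T\bar D+4\sigma DT^{1/\alpha}\le170K_T\bar D.\qquad∎$$

## Appendix C. Auxiliary Lemmas

**Lemma C.1** (three-point inequality; see Juditsky et al., 2011, or Antonakopoulos et al., 2019). *For $y\in\mathcal X^\circ$ and $g\in E^*$, the point $x=\mathrm{prox}_y(g)$ lies in $\mathcal X^\circ$. For all $u\in\mathcal X$,*
$$\langle g,x-u\rangle\le\mathcal D_R(u,y)-\mathcal D_R(u,x)-\mathcal D_R(x,y).$$

The next lemma is the standard bound for dual averaging (Nesterov, 2009).

**Lemma C.2.** *Assume (A2). Let $\|v_i\|_*\le c_i$ with $c_i>0$. Put $S_i=\sum_{j\le i}c_j^2$ and $\lambda_i=\sqrt{S_i}/\Theta$. Let $u_i$ minimize $\Psi_i(u)=\langle\sum_{j<i}v_j,u\rangle+\lambda_iR_0(u)$ over the unit ball. Then*
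$$\sum_{i\le n}\langle v_i,u_i\rangle+\Big\|\sum_{i\le n}v_i\Big\|_*\le2\Theta\sqrt{S_n}.$$

*Proof.* Define $\Psi_{n+1}$ using $\lambda_{n+1}=\lambda_n$. Since $R_0\ge0$, the $\lambda_i$ are nondecreasing and $\Psi_i$ is $\lambda_i$-strongly convex,
$$\min\Psi_{i+1}\ge\min(\Psi_i+\langle v_i,\cdot\rangle)\ge\min\Psi_i+\langle v_i,u_i\rangle-\frac{c_i^2}{2\lambda_i}.$$
We also have $\min\Psi_1=0$ and $\min\Psi_{n+1}\le-\|\sum_iv_i\|_*+\lambda_n\Theta^2$. Sum over $i$ and use $\sum_ic_i^2/\sqrt{S_i}\le2\sqrt{S_n}$. ∎

The last lemma adapts the auxiliary-sequence argument of Juditsky et al. (2011) to moments of order $\alpha$.

**Lemma C.3.** *Assume (D3). Let $\xi_1,\dots,\xi_T$ be martingale differences with $\mathbb E\|\xi_i\|_*^\alpha\le\sigma^\alpha$, and let $x_i\in\mathcal X$ be predictable. Then*
$$\mathbb E\max_{u\in\mathcal X}\sum_{i\le T}\langle\xi_i,u-x_i\rangle\le4\sigma DT^{1/\alpha}.$$

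*Proof.* We may assume $\sigma,D>0$. Put $\eta=D/(\sigma T^{1/\alpha})$, $z_0=y_0$ and $z_i=\mathrm{prox}_{z_{i-1}}(-\eta\xi_i)$. By Lemma C.1, for every $u\in\mathcal X$,
$$\sum_i\langle\xi_i,u-z_{i-1}\rangle\le\frac{D^2}\eta+\sum_i\Big(\langle\xi_i,z_i-z_{i-1}\rangle-\frac{\|z_i-z_{i-1}\|^2}{2\eta}\Big).$$
The $i$-th summand on the right is at most
$$\min\{\eta\|\xi_i\|_*^2,\ 3D\|\xi_i\|_*\}\le3\eta^{\alpha-1}D^{2-\alpha}\|\xi_i\|_*^\alpha.$$
So the right side, which does not depend on $u$, has expectation at most $4\sigma DT^{1/\alpha}$. Finally, $\sum_i\langle\xi_i,z_{i-1}-x_i\rangle$ has mean zero, because $z_{i-1}-x_i$ is bounded and predictable. ∎
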